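\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Lie}{\mathfrak{L}}
\newcommand{\Ru}{R^{\star}_{\mathrm{u}}}
\newcommand{\Rcs}{R_{\mathrm{cs}}}

\begin{document}

\title{Caching in Combination Networks: Asymptotically Exact Load
under Uncoded Placement with Many Relays per User}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a combination network, a server with $N$ files reaches
$K=\binom{H}{r}$ users through $H$ relays. Each user listens to its own
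set of $r$ relays and has a cache of size $M$ files. For $N\ge K$ and
integer $t=KM/N$, Wan, Ji, Piantanida and Tuninetti approximated the
optimal max-link load under uncoded placement within a factor $1+t/r$.
This paper replaces that factor by $1+O((\log r)/r)$, uniformly in $H$,
$M$ and $N$, for $r\ge2$ and large files. The optimal load under uncoded
placement is therefore asymptotic, as $r\to\infty$, to $L/x_0$. Here $L$
is the optimal shared-link load under uncoded placement and
$\binom{x_0}{r}=L/(1-M/N)$. For $N\ge K$, a second scheme, built on a free
Lie algebra, lowers the factor to $(1+1/r)r^{2/r}$, which never exceeds
$3$. Against arbitrary placement, the factors are multiplied by $2.00884$.
\end{abstract}

\section{Introduction}

A cache that is filled before the demands are known ({\it placement
phase}) can later serve as side information for coded transmissions
({\it delivery phase}). Maddah-Ali and Niesen (MAN)~\cite{man} used this
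idea on a shared link with $K$ users, $N$ files and caches of size $M$.
Each of their transmissions serves $t+1$ users, where $t:=KM/N$. The
optimal shared-link load is known exactly under uncoded
placement~\cite{wtp,yma1}, and within a factor $2.00884$ in
general~\cite{yma2}.

An $(H,r,M,N)$ {\it combination network}~\cite{ji} replaces the shared link
by $H$ relays without caches, and has one user for each set of $r$ relays.
The cost of a scheme is the load of the busiest link under the worst
demand. The difficulty is that the $t+1$ users who want a MAN message may
have no relay in common.

\paragraph*{\textbf{Related Work}}
Routing, network coding and a cut-set bound were studied in~\cite{ji}.
Zewail and Yener~\cite{zy} precode the files with an MDS code and run one
MAN scheme per relay, which loses a factor of order at most $H/r$. Wan,
Ji, Piantanida and Tuninetti~\cite{source} deliver the MAN messages in two
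phases. For $N\ge K$ and integer $t$, their load is within a factor $1+t/r$
of the optimum under uncoded placement~\cite[Thm.~2]{source}. Further
schemes and converse bounds appear in~\cite{journal}. Placements adapted to
the topology are exactly optimal for very large caches~\cite{asym,yan}, and
low subpacketization is pursued in~\cite{yan,cheng}. Both general
guarantees, $H/r$ and $1+t/r$, can be arbitrarily large at the same time.

\paragraph*{\textbf{Contributions and Paper Organization}}
Section~\ref{sec:model} gives the model and the known results that we use.
We assume $r\ge2$ and arbitrarily large files, and we let
\begin{equation}
\kappa:=r^{2/r},\qquad f:=(1+1/r)\,\kappa .
\end{equation}
Then $f=3$ for $r=2$, $f\le\frac43\,3^{2/3}<3$ for $r\ge3$, and
$f=1+O((\log r)/r)$.
\\
{\it Delivery:} Section~\ref{sub:one} gives a two-phase scheme in which the
multicast messages are coefficients of polynomials and the relays forward
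derivatives.
\\
{\it Asymptotic Optimality:} Section~\ref{sub:opt} proves that, for all
$H$, $M$ and $N$, this scheme is within a factor $(1+1/r)f$ of the optimum
under uncoded placement. This determines that optimum asymptotically as
$r\to\infty$.
\\
{\it Improvement:} Section~\ref{sub:two} merges the two phases into one
signal. For $N\ge K$, the better of the two schemes is within a factor
$f\le3$ under uncoded placement, and within $2.00884f<6.03$ for arbitrary
placement. Section~\ref{sec:num} gives numerical comparisons.

Several ingredients come from earlier work. Using a first phase to create
side information for a second is the idea of~\cite{source}. Our second
phase extends the multi-access delivery of Muralidhar, Katyal and
Rajan~\cite{mkr} from subsets of caches to words. A correspondence between
cache contents and transmitted answers appears in~\cite{gholami}, and
derivatives of polynomials are used for private retrieval in~\cite{wy}. Our
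converse is the known cut-set bound. What is new is the two delivery codes
and the optimality results they yield.

\section{System Model}
\label{sec:model}

\paragraph*{\textbf{Notation Convention}}
We write $[a:b]:=\{a,\ldots,b\}$, $[n]:=[1:n]$ and $(p)_+:=\max\{p,0\}$.
For real $x$, let $\binom{x}{r}:=x(x-1)\cdots(x-r+1)/r!$. This function
increases from $0$ to $\infty$ on $(r-1,\infty)$. Comparing factor by
factor,
\begin{equation}
\binom{y}{r}\Big/\binom{x}{r}\ge (y/x)^r
\quad\text{for } r-1<x\le y .
\label{eq:ratio}
\end{equation}

\paragraph*{\textbf{System Model}}
The files $F_1,\ldots,F_N$ are independent, with $B$ uniform bits each.
User $k\in[K]$ is attached to the relays in $\Hc_k$, where
$\Hc_1,\ldots,\Hc_K$ are the $r$-subsets of $[H]$. The users of relay $h$
form the set $\Uc_h$. All links are noiseless and orthogonal.

Each user first stores at most $MB$ bits computed from the files. The
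placement is {\it uncoded} if these are copies of file bits. The demands
$(d_1,\ldots,d_K)$ are then announced to all nodes. The server sends one
message to each relay, and each relay sends functions of its message to its
users. User $k$ must decode $F_{d_k}$ with vanishing error probability as
$B\to\infty$.

The {\it max-link load} is the largest number of bits on a link, over all
demands, divided by $B$. Its infimum as $B\to\infty$ is $R^\star$, or $\Ru$
if the placement must be uncoded. The delivery is unrestricted in both
cases. We set $\mu:=M/N$ and exclude the trivial case $\mu=1$. The number
$t=K\mu$ need not be an integer.

\paragraph*{\textbf{Known Results}}
Let $L_s$ be the value at $\mu$ of the lower convex envelope of the points
with abscissa $\tau/s$, $\tau\in[0:s]$, and ordinate
\begin{equation}
\frac{\binom{s}{\tau+1}-\binom{s-\min\{s,N\}}{\tau+1}}{\binom{s}{\tau}}
=\sum_{i=1}^{\min\{s,N\}}\frac{\binom{s-i}{\tau}}{\binom{s}{\tau}} .
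\label{eq:Ls}
\end{equation}
On a shared link with $s$ users, the optimal worst-case load equals $L_s$
under uncoded placement~\cite[Cor.~1]{yma1}. It is at least $L_s/2.00884$
for arbitrary placement~\cite[Thm.~1]{yma2}. We write $L:=L_K$.

The messages sent to $y$ relays form a shared-link signal for the
$\binom{y}{r}$ users attached only to those relays. This gives the cut-set
bound (see~\cite{ji,journal})
\begin{equation}
\Ru\ge\Rcs:=\max_{y\in[r:H]}\frac{L_{\binom{y}{r}}}{y},
\qquad R^\star\ge\frac{\Rcs}{2.00884}.
\label{eq:cut}
\end{equation}

\section{Novel Delivery Schemes}

\subsection{High Level Description of the Proposed Scheme}

\paragraph{MAN placement}
Let $t\in[0:K-1]$. Cut each file into $\nu$ {\it segments} of
$\binom{K}{t}$ bits. Within a segment, label the bits of $F_i$ as
$F_{i,\Wc}$, where $\Wc\subseteq[K]$ and $|\Wc|=t$. The bit $F_{i,\Wc}$ is
cached by the users in $\Wc$.

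\paragraph{Multicast message generation}
For each segment and each set $\Jc$ of $t+1$ users, form
\begin{equation}
W_{\Jc}:=\bigoplus_{j\in\Jc}F_{d_j,\Jc\setminus\{j\}} .
\label{eq:W}
\end{equation}
User $k$ can decode once it has the
$b:=\binom{K-1}{t}=(1-\mu)\binom{K}{t}$ messages with $k\in\Jc$.
By~\cite[Sec.~IV-B]{yma1}, all the messages are sums of a subfamily of at
most $a:=L\binom{K}{t}$ of them. Collect this subfamily, padded with zeros,
in a vector $V\in\F^a$. User $k$ then needs $G_kV\in\F^b$, where the matrix
$G_k$ depends on the demands but not on the segment.

\paragraph{Novel delivery}
The vectors $V$ of different segments become the coefficients of
polynomials. In the first phase, relay $h$ forwards a derivative
$\partial_h$ of every polynomial. In the second phase, it forwards sums of
wanted polynomials, each tagged by a word in the other relays of the
intended user. The derivatives do not commute, so one sum can carry many
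polynomials for the same user.

To define the derivatives, fix an integer $m\ge r-1$. For each nonempty word
$u$ over the alphabet $[H]$ of length $|u|\le m$, take a variable $\xi_u$
of degree $|u|$. Put $\xi_\emptyset:=1$. On the commutative polynomial ring
over $\F$ in these variables, let $\partial_h$ be the derivation given by
\begin{equation}
\partial_h\xi_u:=
\begin{cases}
\xi_{u'}&\text{if } u=u'h,\\
0&\text{if $u$ does not end in $h$.}
\end{cases}
\end{equation}
It is linear, obeys the product rule, and lowers the degree by one. It acts
on vectors of polynomials entry by entry.

\subsection{Example~1}

Let $H=4$ and $r=m=3$. Suppose that relay $4$ forwards
\[
Y=\xi_{12}Q_1+\xi_{21}Q_2+\xi_{112}Q_3+\xi_{13}Q_4+\xi_{32}Q_5 .
\]
The user with relays $\{1,2,4\}$ wants $Q_1,Q_2,Q_3$. The other two users
of relay $4$ want $Q_4$ and $Q_5$. After the first phase, the first user
knows $\partial_1Q_i$ and $\partial_2Q_i$ for every $i$. Up to terms that
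it can compute,
\begin{gather*}
\partial_1\partial_1\partial_2Y=Q_3,\qquad
\partial_2\partial_1Y=Q_2,\\
\partial_1\partial_2Y=Q_1+\xi_1Q_3 .
\end{gather*}
It thus obtains three polynomials from one sum. The general scheme uses all
admissible words at once.

\subsection{Detailed Description of the Proposed Scheme}
\label{sub:one}

Fix a real number $x>r-1$ and put $z:=1/x<1$. Let $\Pc_n$ be the space of
homogeneous polynomials of degree $n$, and let $\rho_n:=\dim\Pc_n$. There
are finitely many variables, so
\[
\rho:=\sum_{n\ge0}\rho_nz^n=\prod_{1\le|u|\le m}(1-z^{|u|})^{-1}<\infty .
\]
For a set $\Tc$ of $r-1$ relays, let $\Omega_\Tc$ consist of the words of
length at most $m$ whose set of letters is exactly $\Tc$. Put
$\sigma_m:=\sum_{u\in\Omega_\Tc}z^{|u|}$.

The letters of such a word can make their first appearances in $(r-1)!$
orders. The $j$-th new letter is followed by an arbitrary word in the $j$
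letters seen so far. Hence
\begin{equation}
\lim_{m\to\infty}\sigma_m=\prod_{j=1}^{r-1}\frac{jz}{1-jz}
=\binom{x-1}{r-1}^{-1}.
\label{eq:sigma}
\end{equation}

Fix large integers $C$ and $D$. A {\it block} of degree $n$ is an element
$P\in\Pc_n^{a}$ whose $\rho_n$ coefficient vectors are the vectors $V$ of
$\rho_n$ segments. We use $r\lfloor Cz^n\rfloor$ blocks of each degree
$n\in[0:D]$, and each segment belongs to exactly one block. Thus
\begin{equation}
\nu=r\sum_{n=0}^{D}\lfloor Cz^n\rfloor\rho_n .
\label{eq:nu}
\end{equation}
Every relay forwards all that it receives to all of its users.

\paragraph*{First phase}
Relay $h$ receives $\partial_hP$ for every block $P$. This takes at most
$arC\sum_{n\ge1}z^n\rho_{n-1}=arCz\rho$ bits.

\paragraph*{Second phase}
Each user assigns $\lfloor Cz^n\rfloor$ blocks of degree $n$ to each of its
$r$ relays, so that it assigns every block once. For each $n\in[0:D+m]$,
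relay $h$ receives $\lceil Cz^n/\sigma_m\rceil$ sums of the form
\begin{equation}
Y=\sum_{k\in\Uc_h}\ \sum_{u\in\Omega_{\Hc_k\setminus\{h\}}}
\xi_u\,G_kP_{k,u}\ \in\Pc_n^{b}.
\label{eq:Y}
\end{equation}
Here $P_{k,u}$ is either zero or a block of degree $n-|u|$, and it is
chosen separately for each sum.

Over all these sums, the number of positions that user $k$ has for blocks
of a given degree $n'\le D$ is
\[
\sum_{u\in\Omega_{\Hc_k\setminus\{h\}}}
\lceil Cz^{n'+|u|}/\sigma_m\rceil\ge Cz^{n'} .
\]
So every block that $k$ assigned to $h$ can be given a position. The
remaining positions are set to zero. This phase takes at most
$bC\rho/\sigma_m+O(1)$ bits, where the last term does not depend on $C$.

\paragraph*{Decoding}
We show that user $k$ recovers $G_kP$ for every block $P$. Both what it
receives and what it wants are linear in the blocks. It is therefore enough
to show, for arbitrary values of the blocks, that if everything it receives
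is zero then every $G_kP$ is zero.

Fix $h\in\Hc_k$ and a sum $Y$ sent to $h$. Put $\Tc:=\Hc_k\setminus\{h\}$
and $Q_{j,u}:=G_jP_{j,u}$. The first phase gives
$\partial_iQ_{j,u}=G_j\partial_iP_{j,u}=0$ for all $i\in\Tc$. For
$v=v_1\cdots v_l\in\Omega_\Tc$, let
$\partial_v:=\partial_{v_1}\cdots\partial_{v_l}$, with $\partial_{v_l}$
applied first. By the product rule,
\[
\partial_v(\xi_uQ_{j,u})=
\begin{cases}
\xi_{u'}Q_{j,u}&\text{if } u=u'v,\\
0&\text{if $v$ is not a suffix of $u$.}
\end{cases}
\]
If $j\ne k$, then $\Hc_j\setminus\{h\}$ misses a letter of $\Tc$. Hence
$\partial_v$ annihilates all the terms of user $j$ in~\eqref{eq:Y}.

Suppose that some $Q_{k,v}$ is nonzero, and take such a $v$ of maximum
length. Then $0=\partial_vY=Q_{k,v}$, a contradiction. Every block occurs
as some $P_{k,v}$, so the claim follows.

\paragraph*{Performance}
Add the costs of the two phases and divide by $B=\nu\binom{K}{t}$. Let
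$C\to\infty$ and then $D\to\infty$. By~\eqref{eq:nu}, $\nu/C\to r\rho$, so
the load is at most $Lz+(1-\mu)/(r\sigma_m)$ in the limit.
By~\eqref{eq:sigma}, as $m\to\infty$ this tends to
\[
\frac{L}{x}+\frac{1-\mu}{r}\binom{x-1}{r-1}
=\frac{L+(1-\mu)\binom{x}{r}}{x}.
\]
For fixed $x$, this expression is affine in $(L,\mu)$ and is zero at $t=K$.
Memory sharing therefore extends it to non-integer $t$, and we have the
following theorem.

\begin{thm}
\label{thm:one}
For an $(H,r,M,N)$ combination network with $r\ge2$,
\begin{equation}
\Ru\le R_1:=\inf_{x>r-1}\frac{L+(1-\mu)\binom{x}{r}}{x}.
\end{equation}
\end{thm}

\subsection{Optimality Results for the Proposed Scheme}
\label{sub:opt}

\begin{thm}
\label{thm:opt}
Consider an $(H,r,M,N)$ combination network with $r\ge2$, any $N$, and any
$M\in[0,N)$. The load $R_1$ is optimal within a factor $(1+1/r)f$ under
uncoded placement, and within $2.00884(1+1/r)f$ for arbitrary placement.
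Moreover, if $x_0>r-1$ solves $\binom{x_0}{r}=L/(1-\mu)$, then
\begin{equation}
\frac1f\cdot\frac{L}{x_0}\le\Ru\le
\Big(1+\frac1r\Big)r^{1/r}\cdot\frac{L}{x_0}.
\label{eq:exact}
\end{equation}
In particular, $\Ru=\big(1+O(\frac{\log r}{r})\big)L/x_0$, with an absolute
implied constant.
\end{thm}

The proof uses two lemmas. The first compares shared links with different
numbers of users. The second selects the cut.

\begin{lem}
\label{lem:Ls}
For every $s\in[K]$, we have $\dfrac{L}{L_s}\le1+\dfrac{L}{s(1-\mu)}$.
\end{lem}

\begin{IEEEproof}
For $p\ge0$ let $\psi(p):=1/\sum_{i=0}^{N-1}(1-p)_+^i$, with $0^0=1$. The
difference $\psi(p)-p$ equals $1/\sum_{i=1}^{N}(1-p)^{-i}$ for $p<1$, and
$1-p$ for $p\ge1$. It is thus nonincreasing.

Take $s=K$ in~\eqref{eq:Ls} and average over a binomial $\tau$ with
parameters $(K,\mu)$. By Jensen's inequality,
\begin{equation}
L\le\sum_{i=1}^{N}(1-\mu)^i=\frac{1-\mu}{\psi(\mu)} .
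\label{eq:up}
\end{equation}
We claim that
\begin{equation}
L_s\ge\frac{1-\mu}{\psi(\mu+1/s)}
=(1-\mu)\sum_{i=0}^{N-1}\Big(1-\mu-\frac1s\Big)_+^i .
\label{eq:low}
\end{equation}
The right side is a product of nonnegative, nonincreasing, convex functions
of $\mu$, so it is convex. It suffices to compare it with the
points~\eqref{eq:Ls}. At $\tau=s$ both are zero.

For $\mu=\tau/s<1$, put $p:=(\tau+1)/s$. Then~\eqref{eq:Ls} equals
$(1-\mu)(1-\pi)/p$, where
$\pi:=\binom{s-\min\{s,N\}}{\tau+1}/\binom{s}{\tau+1}$. If $N\ge s$, then
$\pi=0$. Otherwise $\pi$ is the probability that $N$ draws without
replacement from $s$ items avoid $\tau+1$ marked items. In both cases
$\pi\le(1-p)^N$, which proves~\eqref{eq:low}.

Combining~\eqref{eq:up} and~\eqref{eq:low} gives
\[
\frac{1-\mu}{L_s}\le\psi\Big(\mu+\frac1s\Big)\le\psi(\mu)+\frac1s
\le\frac{1-\mu}{L}+\frac1s ,
\]
which is the statement.
\end{IEEEproof}

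\begin{lem}
\label{lem:round}
Let $x>r-1$ and $y:=\lfloor\kappa x\rfloor$. Then $y\ge r$ and
\[
\frac{y}{x}\bigg(1+r\binom{x}{r}\Big/\binom{y}{r}\bigg)\le f .
\]
\end{lem}

\begin{IEEEproof}
We have $\kappa\ge1+2/r$. This is an equality for $r=2$, and it follows
from $\kappa^r=r^2>e^2$ for $r\ge3$. Hence $\kappa x>(1+2/r)(r-1)\ge r$,
so $y\ge r$.

Put $\alpha:=x-r/2>0$ and $\beta:=y-r/2$. Then
$\beta>\kappa x-1-r/2\ge\kappa\alpha$. For $j\in[r-1]$ and $\gamma:=r/2-j$
we have $|\gamma|<\alpha$, and so
\[
\frac{(x-j)(x-r+j)}{(y-j)(y-r+j)}
=\frac{\alpha^2-\gamma^2}{\beta^2-\gamma^2}
\le\frac{\alpha^2}{\beta^2}\le\kappa^{-2}.
\]
Multiplying over $j$ and taking square roots gives
$\prod_{j=1}^{r-1}\frac{x-j}{y-j}\le\kappa^{1-r}=\kappa/r^2$. The quantity
to be bounded equals $\frac yx+r\prod_{j=1}^{r-1}\frac{x-j}{y-j}$, which is
at most $\kappa+\kappa/r=f$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:opt}]
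Choose $x>r-1$ such that
\begin{equation}
r\binom{x}{r}=\frac{L}{1-\mu}.
\label{eq:x}
\end{equation}
Theorem~\ref{thm:one} gives $R_1\le(1+1/r)L/x$. If $\kappa x\ge H$, the cut
$y=H$ yields
\begin{equation}
L/x\le\kappa L/H\le\kappa\Rcs .
\label{eq:full}
\end{equation}
If $\kappa x<H$, let $y:=\lfloor\kappa x\rfloor\in[r:H]$ and
$s:=\binom{y}{r}$. By Lemma~\ref{lem:Ls}, \eqref{eq:x} and
Lemma~\ref{lem:round},
\[
\frac{L}{x}\le\frac{L_s}{y}\cdot\frac yx
\bigg(1+\frac{r}{s}\binom{x}{r}\bigg)\le f\Rcs .
\]
In both cases $L/x\le f\Rcs$, and the two factors follow
from~\eqref{eq:cut}. Finally, \eqref{eq:ratio} gives
$x\le x_0\le r^{1/r}x$. Hence $L/x_0\le L/x\le f\Ru$ and
$R_1\le(1+1/r)r^{1/r}L/x_0$, which proves~\eqref{eq:exact}.
\end{IEEEproof}

\begin{rem}
For $N\ge K$ and integer $t<K$, the asymptotic load is
\[
\frac{K-t}{(t+1)\,x_0},\qquad\text{where }\binom{x_0}{r}=\frac{K}{t+1}.
\]
The network thus behaves like $x_0\le H$ parallel shared links. The scheme
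of~\cite{source} is known to be asymptotically optimal under uncoded
placement when $t/r\to0$. Theorem~\ref{thm:opt} needs only $r\to\infty$,
however $t$ and $H$ grow.
\end{rem}

The scheme above pays separately for its two phases. The next example shows
how one signal can do the work of both.

\subsection{Example~2}

Let $H=4$ and $r=2$. Associate a noncommuting symbol $e_h$ with relay $h$,
and put $c_{ij}:=e_ie_j+e_je_i$ over $\F$. Work in an algebra where $c_{12}$
and $c_{34}$ commute. The server encodes its messages in a linear
functional $\varphi$ on the elements of degree $4$. It sends relay $h$ the
restriction of $\varphi$ to the elements that end in $e_h$. Then
\begin{align*}
\varphi(c_{12}c_{34})
&=\varphi(c_{12}e_3e_4)+\varphi(c_{12}e_4e_3)\\
&=\varphi(c_{34}e_1e_2)+\varphi(c_{34}e_2e_1).
\end{align*}
The users with relays $\{3,4\}$ and $\{1,2\}$ both recover this bit,
although they have no relay in common.

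\subsection{Detailed Description of the Improved Delivery Scheme}
\label{sub:two}

For $x>r$ define
\begin{equation}
q(x):=1-\prod_{j=0}^{r}\Big(1-\frac jx\Big)^{(-1)^{r-j}\binom{r}{j}} .
\label{eq:q}
\end{equation}

\begin{lem}
\label{lem:q}
The function $q$ is a decreasing bijection from $(r,\infty)$ onto $(0,1)$.
It satisfies $q(x)\ge p(x):=1/\big(r\binom{x}{r}\big)$.
\end{lem}

\begin{IEEEproof}
Let $\lambda:=-\ln(1-q)$. The exponents in~\eqref{eq:q} sum to zero, so by
partial fractions
\[
-\lambda'(x)=\sum_{j=0}^{r}\frac{(-1)^{r-j}\binom rj}{x-j}
=\frac{r!}{\prod_{j=0}^{r}(x-j)}=\frac{rp(x)}{x-r}.
\]
This is positive. Also $\lambda\to\infty$ as $x\downarrow r$, and
$\lambda\to0$ as $x\to\infty$. The first claim follows.

Next, $1/p=(x-r+1)\binom{x}{r-1}\ge x-r+1$, so
$1-p\ge\frac{x-r}{x-r+1}$. With $\eta:=-\ln(1-p)$ we obtain
\[
-\eta'=\frac{p}{1-p}\sum_{j=0}^{r-1}\frac1{x-j}
\le\frac{rp}{x-r}=-\lambda' .
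\]
Both $\eta$ and $\lambda$ vanish at infinity. Integrating gives
$\eta\le\lambda$, that is, $p\le q$.
\end{IEEEproof}

Let $0<\mu<1$. Let $x_\mu>r$ solve $q(x_\mu)=\mu$, and put $z:=1/x_\mu$.

\paragraph*{Placement and messages}
We use the subfile sizes of decentralized caching~\cite{dec}. For every
$\Wc\subseteq[K]$, the subfile $F_{i,\Wc}$ has
$\mu^{|\Wc|}(1-\mu)^{K-|\Wc|}B$ bits and is cached by the users in $\Wc$.
Sizes are rounded down, and the leftover bits go to $F_{i,\emptyset}$. The
memory constraint is then met. For each nonempty $\Jc\subseteq[K]$, the
message~\eqref{eq:W} has length
\begin{equation}
|W_\Jc|=\frac{1-\mu}{\mu}\,\mu^{|\Jc|}(1-\mu)^{K-|\Jc|}B+O(1).
\label{eq:len}
\end{equation}
It suffices to deliver each $W_\Jc$ to the users in $\Jc$.

\paragraph*{The algebra}
We use two standard facts, valid over any field~\cite[Ch.~0]{reut}.
\begin{itemize}
\item Given a totally ordered basis of a Lie algebra, the nondecreasing
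products of basis elements form a basis of its universal enveloping algebra
(Poincar\'e--Birkhoff--Witt). We call these products {\it monomials}.
\item The enveloping algebra of the free Lie algebra on $j$ generators is
the free associative algebra on them. Its part of degree $n$ therefore has
dimension $j^n$.
\end{itemize}

Let $\Lie$ be the free Lie algebra over $\F$ on $e_1,\ldots,e_H$, each of
degree one. It is the direct sum of the spaces $\Lie_\Tc$,
$\emptyset\ne\Tc\subseteq[H]$, where $\Lie_\Tc$ is spanned by the iterated
brackets that involve exactly the generators indexed by $\Tc$. We have
\begin{equation}
[\Lie_\Tc,\Lie_{\Tc'}]\subseteq\Lie_{\Tc\cup\Tc'} .
\label{eq:union}
\end{equation}
Hence $\bigoplus_{|\Tc|>r}\Lie_\Tc$ is an ideal. Let
$\Ac=\bigoplus_n\Ac_n$ be the enveloping algebra of the quotient by this
ideal, graded by degree.

For $1\le|\Tc|\le r$, choose a homogeneous basis $\Bc_\Tc$ of $\Lie_\Tc$.
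Order the union of these bases so that the elements with $|\Tc|=r$ come
last. The {\it label} of a monomial of $\Ac$ is the set of users $k$ for
which the monomial has a factor in $\Bc_{\Hc_k}$. The {\it weight} of a
monomial of degree $n$ is $z^n$.

\begin{lem}
\label{lem:alg}
(a) A monomial of degree $n$ whose label contains $k$ lies in
$\sum_{h\in\Hc_k}\Ac_{n-1}e_h$.

(b) The total weight $S:=\sum_nz^n\dim\Ac_n$ is finite. The monomials with
label $\Jc$ have total weight $S\mu^{|\Jc|}(1-\mu)^{K-|\Jc|}$.
\end{lem}

\begin{IEEEproof}
(a) Let $c$ be the last factor of the monomial that lies in $\Bc_{\Hc_k}$.
Every later factor lies in some $\Bc_{\Hc_j}$ with $j\ne k$. Since
$|\Hc_j\cup\Hc_k|>r$, such a factor commutes with $c$ in $\Ac$,
by~\eqref{eq:union}. Move $c$ to the right end and expand its brackets.
Each resulting term ends in some $e_h$ with $h\in\Hc_k$.

(b) Put $S_\Tc:=\prod_{c\in\Bc_\Tc}(1-z^{\deg c})^{-1}$. For $|\Tc|\le r$,
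apply the two facts to the free Lie algebra on $\{e_h:h\in\Tc\}$. Since
$z<1/r$, this gives
\[
\prod_{\emptyset\ne\Tc'\subseteq\Tc}S_{\Tc'}=\frac{1}{1-|\Tc|z}<\infty .
\]
So every $S_\Tc$ is finite, and so is $S=\prod_{1\le|\Tc|\le r}S_\Tc$.
Taking logarithms and applying M\"obius inversion over the subsets of
$\Hc_k$, we get $1/S_{\Hc_k}=1-q(x_\mu)=1-\mu$.

A monomial is a choice of one finite multiset from each $\Bc_\Tc$. Those
with label $\Jc$ therefore have total weight
\[
\prod_{1\le|\Tc|<r}S_\Tc\prod_{k\in\Jc}(S_{\Hc_k}-1)
=S\mu^{|\Jc|}(1-\mu)^{K-|\Jc|},
\]
as claimed.
\end{IEEEproof}

\paragraph*{Delivery}
Fix $\epsilon\in(0,1/2)$. Choose $D$ so that, for every label, the
monomials of degree at most $D$ carry at least a fraction $1-\epsilon$ of
the weight of that label. Put
\[
C:=\frac{(1-\mu)B}{(1-2\epsilon)\mu S}.
\]
For each $n\in[D]$, the server forms $\lceil Cz^n\rceil$ linear functionals
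$\varphi:\Ac_n\to\F$. Their values on the monomials can be chosen freely.

By Lemma~\ref{lem:alg}(b), the number of pairs (functional, monomial) with
a given nonempty label $\Jc$ is at least
$(1-\epsilon)CS\mu^{|\Jc|}(1-\mu)^{K-|\Jc|}$. For large $B$ this
exceeds~\eqref{eq:len}. The server writes the bits of $W_\Jc$ into these
values and sets all unused values to zero.

For each functional $\varphi$ on $\Ac_n$, relay $h$ receives and forwards
the bits $\varphi(ge_h)$, where $g$ runs over the monomials of degree
$n-1$. By Lemma~\ref{lem:alg}(a), user $k$ can evaluate $\varphi$ on every
monomial whose label contains $k$. It thus recovers every $W_\Jc$ with
$k\in\Jc$.

\paragraph*{Performance}
Each link carries
\[
\sum_{n=1}^{D}\lceil Cz^n\rceil\dim\Ac_{n-1}\le CzS+O(1)
\]
bits. Letting $B\to\infty$ and then $\epsilon\to0$ proves the next theorem.
For $r=2$, note that $q(x)=(x-1)^{-2}$, so $x_\mu=1+\mu^{-1/2}$.

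\begin{thm}
\label{thm:two}
For an $(H,r,M,N)$ combination network with $r\ge2$ and $0<M<N$,
\begin{equation}
\Ru\le R_2:=\frac{1-\mu}{\mu\,x_\mu}.
\end{equation}
For $r=2$, this load equals $\sqrt{N/M}-1$.
\end{thm}

\begin{thm}
\label{thm:three}
Let $r\ge2$, $N\ge K$ and $M\in[0,N)$, and set $R_2:=\infty$ if $M=0$. Then
$\min\{R_1,R_2\}$ is optimal within a factor $f=(1+1/r)r^{2/r}\le3$ under
uncoded placement, and within $2.00884f<6.03$ for arbitrary placement.
\end{thm}

\begin{IEEEproof}
By~\eqref{eq:cut}, it is enough to show $\min\{R_1,R_2\}\le f\Rcs$. For
$s\le K\le N$, the points~\eqref{eq:Ls} lie on the convex curve
$s(1-\mu)/(1+s\mu)$. Hence
\begin{equation}
L_s\ge\frac{s(1-\mu)}{1+s\mu}.
\label{eq:curve}
\end{equation}

{\it Case 1: $t\le r-1$.} By~\eqref{eq:curve}, $L/(1-\mu)\ge K/r$. The
number $x$ in~\eqref{eq:x} thus satisfies $\binom{x}{r}\ge\binom{H}{r}/r^2$.
Either $x\ge H$, or \eqref{eq:ratio} gives $(H/x)^r\le r^2$. In both cases
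$\kappa x\ge H$, and \eqref{eq:full} yields $R_1\le(1+1/r)L/x\le f\Rcs$.

{\it Case 2: $t>r-1$.} Let $w>r-1$ solve $r\binom{w}{r}=1/\mu$. Then
$w\le x_\mu$. This is clear if $w\le r$, and otherwise it follows from
$q(w)\ge p(w)=\mu$ in Lemma~\ref{lem:q}. By~\eqref{eq:curve}, every
$y\in[r:H]$ satisfies
\begin{equation}
\frac{R_2}{\Rcs}\le\frac yw
\bigg(1+r\binom{w}{r}\Big/\binom{y}{r}\bigg).
\label{eq:gap}
\end{equation}
If $\kappa w\le H$, take $y=\lfloor\kappa w\rfloor$ and apply
Lemma~\ref{lem:round}.

If $\kappa w>H$, take $y=H$. Since $\binom{H}{r}/\binom{w}{r}=rt>1$,
inequality~\eqref{eq:ratio} gives $H/w\le(rt)^{1/r}$. So~\eqref{eq:gap} is
at most
\[
(1+1/t)\min\{\kappa,(rt)^{1/r}\}.
\]
For $t\ge r$, this is at most $f$. For $r-1<t<r$, the same bound holds
because $(1+1/t)(rt)^{1/r}$ increases on $[r-1,\infty)$ and equals $f$ at
$t=r$.
\end{IEEEproof}

\section{Numerical Comparisons and Conclusions}
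\label{sec:num}

For $r=2,4,10,100,1000$, the factor $f$ is at most $3$, $2.5$, $1.75$,
$1.11$, $1.02$, respectively. The factor $1+t/r$ of~\cite{source} is
smaller only when $t<r(f-1)=O(\log r)$, whereas $t$ ranges up to
$\binom{H}{r}$.

Table~\ref{tab} compares $R_2$ with two schemes that use coded placement.
The new load is clearly lower at the two smaller cache sizes. At the
largest one, the scheme of~\cite{asym} remains better.

\begin{table}[h]
\centering
\caption{Max-link loads for $H=101$, $r=2$, $N=K=5050$.}
\label{tab}
\begin{tabular}{lccc}
\toprule
$M/N$ & $0.01$ & $0.04$ & $0.25$\\
\midrule
Zewail and Yener~\cite{zy} & $24.8$ & $9.60$ & $1.44$\\
Wan et al.~\cite[Thm.~1]{asym} & $16.7$ & $5.54$ & $0.915$\\
Theorem~\ref{thm:two} & $9$ & $4$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

In conclusion, under uncoded placement the cut-set bound is asymptotically
tight as $r\to\infty$, uniformly in all other parameters. For arbitrary
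placement, our guarantee tends to the shared-link factor $2.00884$
of~\cite{yma2}. We have not determined the exact tradeoff for fixed $r$.
Both schemes need very large files, and we have not tried to reduce their
subpacketization.

\end{document}
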